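# A Sharp Low-Degree Threshold for Learning Random Labelings from $M$-Tuple Dominant Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *MDPU learning*, a classifier is trained from unlabeled points and from $M$-tuples in which at least half of the instances are positive. The known error bound asks for order $d/(M\gamma^2)$ tuples on a domain of $d$ points, where $\gamma$ is exponentially small in $M$ if the positive prior exceeds $1/2$. We determine how far low-degree polynomial learners can improve this bound. Our model has a fixed prior above $1/2$, the uniform distribution on $d$ randomly labeled points, a Poisson number of tuples, and the squared loss. For $M\to\infty$ with $M=d^{o(1)}$, there is a sharp threshold at an explicit constant times $d/(M^2\gamma^2)$. Below it, every learner of degree $o(d/M^3)$ has asymptotically trivial risk, even with unlimited unlabeled data. Above it, an almost linear-time learner of degree $O(\log M)$ has vanishing risk. Exhaustive search reaches any fixed risk with $O(d/\gamma)$ tuples. In this model, the square on $\gamma$ is therefore statistically unnecessary, but low-degree learners cannot remove it.

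## I. Introduction

Weak supervision lowers the cost of each annotation and usually raises the number of annotations needed. Some of this increase reflects missing information. The rest may reflect the difficulty of extracting the information that is present.

Qin, Li, Hua and Yang [1] introduced *learning from $M$-tuple dominant positive and unlabeled data (MDPU)*. They pool the instances of all tuples and compare them with unlabeled data, as in *unlabeled-unlabeled learning* [2]. Their error bound is inversely proportional to the difference $\gamma$ between the positive rates of the two pools. The general framework of Huang et al. [3] has the same denominator. When positives are the larger class, almost every tuple is dominant, and the resulting sample size $d/(M\gamma^2)$ is exponential in $M$.

Pooling discards the record of which instances occurred together. We ask how much of that record can be used efficiently. We work in the *low-degree estimation* framework of Schramm and Wein [4]. Its lower bounds hold unconditionally for polynomials, and they are commonly read as evidence about general algorithms.

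Several earlier results are close to ours. Diakonikolas et al. [5] found a similar quadratic gap for biased Gaussian halfspaces with label noise. Their lower bound scales with $\sqrt d$ and their algorithm with $d$. For *planted constraint satisfaction*, Feldman, Perkins and Vempala [6] determine the power of the number of variables that statistical algorithms need. The algorithms of Basu et al. [7] allow logarithmic arity $M$ and carry a factor $2^{O(M)}$. Our question concerns the exact size of such a factor.

The constant $1/e$ in our threshold has the same origin as in *message passing for hidden cliques* [8]. Sohn and Wein [9] proved sharp low-degree thresholds of this kind for sparse planted submatrices and subgraphs. Later work treats planted hypergraphs and tensor PCA [10], and the error of message passing in a Gaussian model [11]. We follow the strategy of [9], with a dual certificate for the lower bound and tree polynomials for the upper bound. Our setting needs a different certificate, because both classes have constant mass, the arity grows, and non-dominant tuples have probability zero. To our knowledge, no earlier result covers it.

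For a fixed prior $\pi_+\in(1/2,1)$, the random-labeling model of Section III, and the squared loss, our contributions are the following.

- We identify a threshold $N^*\asymp d/(M^2\gamma^2)$. For every large $M$, learners of degree at most $cd/M^3$ with $(1-\varepsilon)N^*$ tuples beat a constant predictor by only $O(1/M)$.
- For $M\to\infty$ with $M=d^{o(1)}$, we give an almost linear-time learner with risk $O(1/M)$ from $(1+\varepsilon)N^*$ tuples. This improves the bound of [1] by a factor of order $M$. In the same range we determine the best low-degree gain below the threshold, including its leading constant.
- For $M=o(\sqrt d)$, we show that exhaustive search reaches any fixed risk with $O(d/\gamma)$ tuples. The gap is a power of $d$ when $M\asymp\log d$.

**Section II** fixes notation. **Section III** gives the model and the lower bound. **Section IV** presents the learner, and **Section V** compares the sample sizes. **Section VI** concludes. Proofs are in the appendix.

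## II. Preliminaries

### A. Ordinary binary classification

The class priors are fixed, with $1/2<\pi_+<1$ and $\pi_-=1-\pi_+$. Put
$$s=\sqrt{\pi_+\pi_-},\qquad \Delta=\pi_+-\tfrac12 .$$
We use the squared loss of [1], so that $R(g)=\frac14\mathbb E(g(v)-y)^2$ for an instance $v$ with label $y=\pm1$. For $\pm1$-valued $g$ this is the classification error. The best constant score has risk $s^2$.

### B. Learning from MDPU data

A tuple is *dominant* if at most $h=\lfloor M/2\rfloor$ of its slots are negative. Let $Z(t)$ be the probability of dominance when each slot is independently positive with probability $t$. Then $Z'(t)=M\omega(t)$, where
$$\omega(t)=\binom{M-1}{h}t^{M-1-h}(1-t)^h .$$
Write $\omega=\omega(\pi_+)$. The denominator called $a\pi_--b\pi_+$ in [1] is
$$\gamma=\frac{s^2\omega}{Z(\pi_+)}\asymp\frac{(2s)^M}{\sqrt M}.$$

With $n$ tuples and unlimited unlabeled data, Theorem 2 of [1] states an excess risk of order $C_{\mathcal G}/(\gamma\sqrt{Mn})$. Here $C_{\mathcal G}/\sqrt n$ bounds the Rademacher complexity of the class. For $[-1,1]$-valued scores on $d$ points, one can take $C_{\mathcal G}=\sqrt d$.

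## III. Limits of Learning from $M$-tuple Dominant Positive and Unlabeled Data

### A. Data Generation Process

Instances are uniform on $[d]$. Draw independent $\sigma_v\sim\mathrm{Bernoulli}(\pi_+)$, and give point $v$ the label $2\sigma_v-1$. Any class that realizes all sign patterns on $d$ points contains a score of risk zero. Linear scores on the standard basis of $\mathbb R^d$ are an example. Write
$$\chi_v=\frac{\sigma_v-\pi_+}{s},\qquad \hat\pi=\frac1d\sum_v\sigma_v .$$

Draw a $\mathrm{Poisson}(N)$ number of uniform tuples $x=(x^1,\dots,x^M)\in[d]^M$, and keep the dominant ones. Given $\sigma$ and their number, the kept tuples are i.i.d. from the distribution in Lemma 5 of [1]. As $M,d\to\infty$, their expected number is $(1-o(1))N$.

Let $A_x(\sigma)$ indicate that $x$ is dominant, and let $Y_x$ count its observed copies. Given $\sigma$, the counts are independent, and
$$Y_x\sim\mathrm{Poisson}(pA_x(\sigma)),\qquad p=N/d^M .$$

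The learner knows $d,M,N,\pi_+$. It may use any amount of unlabeled data, which is independent of $\sigma$. Define
$$\lambda=\frac{NM^2\Delta^2\omega^2}{d},\qquad \mu=\frac{M\Delta^2}{s^2}.$$
The value $\lambda=1/e$ corresponds to
$$N^*=\frac{d}{e\Delta^2M^2\omega^2}=(1+o(1))\,\frac{(\pi_+\pi_-)^2}{e\Delta^2}\cdot\frac{d}{M^2\gamma^2}.\tag{1}$$

**Definition 1.** A learner $\hat g$ has *degree $D$* if, for each $v$, the score $\mathbb E[\hat g(v)\mid Y]$ is a polynomial of degree at most $D$ in $Y=(Y_x)$.

The expectation averages over unlabeled data and internal randomness. The definition includes sums, over all choices of at most $D$ observed tuples, of arbitrary fixed functions of those tuples.

Two lemmas describe how such polynomials depend on the labels. Let $\nabla_x f$ be the change in $f$ when $Y_x$ increases by one. For a multiset or sequence $\beta$ of tuples, put
$$G_\beta(\sigma)=\mathbb E\Big[\Big(\prod_{x\in\beta}\nabla_x\Big)f\ \Big|\ \sigma\Big],\qquad A^\beta=\prod_{x\in\beta}A_x,\qquad \delta^\beta(\xi,\sigma)=\prod_{x\in\beta}\big(A_x(\xi)-A_x(\sigma)\big).$$
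Let $\beta!$ be the product of the factorials of the multiplicities in $\beta$.

**Lemma 1.** *If $f$ has degree at most $D$, then $G_\beta=0$ for $|\beta|>D$. For all labelings $\sigma,\xi$,*
$$\mathbb E[f^2\mid\sigma]=\sum_{\text{multisets }\beta}\frac{p^{|\beta|}}{\beta!}A^\beta(\sigma)G_\beta(\sigma)^2,\tag{2}$$
$$G_\beta(\xi)=\sum_{\text{sequences }B}\frac{p^{|B|}}{|B|!}\,\delta^B(\xi,\sigma)\,G_{\beta+B}(\sigma).\tag{3}$$

For $\psi=\sum_S\hat\psi(S)\prod_{v\in S}\chi_v$ and $0<\rho\le1$, define the norm
$$|\psi|_\rho^2=\sum_S\rho^{|S|}\hat\psi(S)^2=\mathbb E[\psi(\sigma)\psi(\sigma')].$$
Here each $\sigma'_v$ independently copies $\sigma_v$ with probability $\rho$ and is redrawn otherwise. Let $\Pi$ indicate that exactly $h$ of $M-1$ labels are negative. This is the event that the remaining slot decides dominance.

**Lemma 2.** *For fixed $j$, uniformly on compact subsets of $(1/2,1)$,*
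$$\frac{\omega^{(j)}(t)}{\omega(t)}=\Big(\frac{M(1-2t)}{2t(1-t)}\Big)^j\big(1+O(1/M)\big).\tag{4}$$
*For fixed $u>0$, we have $|\Pi|_{u/\mu}^2/\omega^2\to e^u$ as $M\to\infty$.*

### B. Low-Degree Lower Bound

**Theorem 1.** *Let $\lambda_0,u>0$ satisfy $\lambda_0e^u<u$. There are $M_0,c>0$, depending only on $\pi_+,\lambda_0,u$, such that the following holds. If $M\ge M_0$, $\lambda\le\lambda_0$ and $D\le cd/M^3$, then every degree-$D$ learner satisfies*
$$\mathbb E R(\hat g)\ge s^2\Big(1-\frac u\mu\Big).$$

The choice $u=1$ works for every $\lambda_0<1/e$. The theorem allows $M$ to be a power of $d$. Each point can then occur in superpolynomially many tuples, so the data need not be locally tree-like.

### C. Estimation Error of Exhaustive Search

**Theorem 2.** *Fix $\varepsilon\in(0,\pi_-)$, and let $d\to\infty$ with $M=o(\sqrt d)$ and $N\ge2d/(\varepsilon\omega)$. Among the labelings that make every observed tuple dominant, choose one with the fewest positives. With probability tending to one, its risk is at most $\varepsilon$.*

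For large $M$, the obstruction in Theorem 1 is therefore not a lack of information.

## IV. Tree Averaging Method

The learner builds many nearly unbiased estimates of the label vector, one for each colored tree, and averages them. Its use of colors comes from color coding [12], which Hopkins and Steurer [13] applied to estimation.

### A. Batch Tensors

Equip $\mathbb R^d$ with $\langle X,X'\rangle=d^{-1}\sum_vX(v)X'(v)$. Let $\mathcal H$ be the subspace of mean-zero vectors, and put $\hat\chi=(\sigma-\hat\pi)/s\in\mathcal H$.

Give each observed tuple an independent uniform color in $[K]$. Fix $J\ge2$. For $0\le j\le J$ and each color $c$, define a multilinear form on $\mathcal H$:
$$\Gamma_j^c(X_0,\dots,X_j)=\frac{K}{NMs^{j+1}\omega^{(j)}(\pi_+)}\sum_{x\text{ of color }c}\ \sum_{\substack{i_0,\dots,i_j\in[M]\\\text{distinct}}}\ \prod_{l=0}^jX_l(x^{i_l}).$$
The denominator is nonzero for large $M$, by (4).

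**Lemma 3.** *Given $\sigma$, the families $(\Gamma_0^c,\dots,\Gamma_J^c)$ are independent across colors, and*
$$\mathbb E[\Gamma_j^c\mid\sigma]=\frac{\omega^{(j)}(\hat\pi)}{\omega^{(j)}(\pi_+)}\,\hat\chi^{\otimes(j+1)}.$$
*In the positive semidefinite order, the covariance of each family is at most the covariance under which different orders are uncorrelated and*
$$\mathrm{Cov}\big(\Gamma_j^c(X_0,\dots,X_j),\Gamma_j^c(X'_0,\dots,X'_j)\big)=\vartheta_j\sum_{\text{permutations }\phi}\ \prod_l\langle X_l,X'_{\phi(l)}\rangle,\tag{5}$$
*where $\vartheta_j=(1+O(1/M))K\mu^{1-j}/(\lambda d)$.*

### B. The Learner

Take a rooted tree whose nodes have distinct colors. Assign vectors to its nodes from the leaves upward. A node of color $c$ whose children carry $X_1,\dots,X_j$ receives the vector in $\mathcal H$ that represents $\Gamma_j^c(\,\cdot\,,X_1,\dots,X_j)$. The *value* of the tree is the vector at its root.

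Fix $\lambda'\in(0,\lambda)$ and an integer $t_0\ge1$. Set $u_0=0$, and for $t<t_0$ put
$$u_{t+1}=\lambda'\sum_{j=0}^J\frac{u_t^j}{j!},\qquad \alpha_{t,j}=\frac{\lambda'u_t^j}{j!\,u_{t+1}}.$$
For $t\ge t_0$, put $\alpha_{t,j}=\mathbf 1[j=2]$.

The root of a *random tree of level $t+1$* has $j$ ordered children with probability $\alpha_{t,j}$. Their subtrees are independent random trees of level $t$. Since $\alpha_{0,0}=1$, a tree of level one is a single node. Define also
$$V_0=1,\qquad V_{t+1}=1+\frac1{\lambda'}\sum_{j=0}^J\alpha_{t,j}^2\,j!\,\mu^{1-j}V_t^j.\tag{6}$$

Choose a final level $L$, and let $m$ be the largest possible number of nodes. Let $X$ be the expected value of a random level-$L$ tree under a uniform injective coloring, with the colored data held fixed. The output is
$$\hat g(v)=2\big(\pi_++sX(v)/V_L\big)-1.$$

For $\lambda<1/e$, let $T(\lambda)$ be the smaller solution of $u=\lambda e^u$.

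**Theorem 3.** *Fix $\lambda>0$, and let $M\to\infty$ with $M=d^{o(1)}$. The parameters can be chosen so that the learner uses $M^{O(1)}(N+d)$ arithmetic operations in expectation and, for large $d$, satisfies the following.*

1. *If $\lambda<1/e$ and $u<T(\lambda)$ is fixed, it has degree $O(1)$ and $\mathbb ER(\hat g)\le s^2(1-u/\mu)$.*
2. *If $\lambda>1/e$, it has degree $O(\log M)$ and $\mathbb ER(\hat g)=O(1/M)$.*

*The implied constants may depend on $\pi_+,\lambda,u$.*

## V. Comparison of Sample Sizes

The condition $\lambda e^u<u$ holds for $u$ just above $T(\lambda)$. Theorems 1 and 3 therefore combine as follows.

**Corollary 1.** *Fix $\lambda>0$. Let $M\to\infty$, $M=d^{o(1)}$, $D/\log M\to\infty$ and $D=o(d/M^3)$. The least expected risk of a degree-$D$ learner is*
$$\begin{cases}s^2\Big(1-\dfrac{T(\lambda)+o(1)}{\mu}\Big),&\lambda<1/e,\\[6pt] O(1/M),&\lambda>1/e.\end{cases}$$

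In this range, the numbers of tuples for a small fixed risk are:

| Learner | Number of tuples |
|---|---|
| Unbiased risk minimization, bound of [1] | $O(d/(M\gamma^2))$ |
| Tree averaging | $(1+\varepsilon)N^*\asymp d/(M^2\gamma^2)$ |
| Any learner of degree $o(d/M^3)$ | at least $(1-\varepsilon)N^*$ |
| Exhaustive search | $O(d/\gamma)$ |

For example, fix $a>0$ and take $M=\lceil a\ln d/\ln(1/(2s))\rceil$. Exhaustive search succeeds with $d^{1+a+o(1)}$ tuples, whereas learners of degree $d^{0.99}$ need $d^{1+2a-o(1)}$.

*Remark.* Our learners know $\pi_+$ rather than the realized prior $\hat\pi$. For general algorithms this does not affect the threshold when $M^2\ln d=o(d)$, since one can try all $d+1$ values of $\hat\pi$. Indeed, for $g$ with values in $[-1,1]$, its expected average over a dominant tuple exceeds its uniform average by $\omega(\hat\pi)\mathrm{Cov}(g,\sigma)/Z(\hat\pi)$. By Hoeffding's inequality, $O(\varepsilon^{-2}\omega^{-2}\ln d)=o(N^*)$ fresh tuples estimate all $d+1$ risks within $\varepsilon+o(1)$.

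## VI. Conclusion

For random labelings with $\pi_+>1/2$ and growing $M=d^{o(1)}$, low-degree learners can improve the MDPU sample bound by a factor of order $M$, and by no more. Equation (1) gives the exact threshold. Exhaustive search saves a further factor that is exponential in $M$.

The lower bound concerns the squared loss of polynomial scores. It does not cover the signs of such scores or arbitrary polynomial-time algorithms. The matching learner is analyzed only in the model of Section III.

## References

[1] J. Qin, J. Li, C. Hua, Y. Yang, "Learning from $M$-tuple dominant positive and unlabeled data," arXiv:2506.15686.

[2] N. Lu, G. Niu, A. K. Menon, M. Sugiyama, "On the minimal supervision for training any binary classifier from only unlabeled data," *ICLR*, 2019.

[3] S. Huang, J. Li, C. Hua, Y. Yang, "A unified empirical risk minimization framework for flexible N-tuples weak supervision," arXiv:2507.07771.

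[4] T. Schramm, A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, 2022.

[5] I. Diakonikolas, J. Diakonikolas, D. M. Kane, P. Wang, N. Zarifis, "Near-optimal bounds for learning Gaussian halfspaces with random classification noise," arXiv:2307.08438.

[6] V. Feldman, W. Perkins, S. Vempala, "On the complexity of random satisfiability problems with planted solutions," arXiv:1311.4821.

[7] A. Basu, J.-T. Hsieh, A. D. Lin, P. Manohar, "Solving random planted CSPs below the $n^{k/2}$ threshold," arXiv:2507.10833.

[8] Y. Deshpande, A. Montanari, "Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time," *Found. Comput. Math.*, 2015.

[9] Y. Sohn, A. S. Wein, "Sharp phase transitions in estimation with low-degree polynomials," arXiv:2502.14407.

[10] D. Fu, Y. Sohn, "Low-degree estimation thresholds in planted hypergraphs and tensor PCA," arXiv:2605.30113.

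[11] Z. Li, "Almost sharp equivalence between approximate message passing and low-degree polynomials," arXiv:2609.06988.

[12] N. Alon, R. Yuster, U. Zwick, "Color-coding," *J. ACM*, 1995.

[13] S. B. Hopkins, D. Steurer, "Efficient Bayesian estimation from few samples: community detection and related problems," *FOCS*, 2017.

[14] G. Last, M. D. Penrose, "Poisson process Fock space representation, chaos expansion and covariance inequalities," *Probab. Theory Related Fields*, 2011.

[15] R. A. Moser, G. Tardos, "A constructive proof of the general Lovász local lemma," *J. ACM*, 2010.

## Appendix

Throughout, $(n)_j=n(n-1)\cdots(n-j+1)$.

### A. Proof of Lemma 1

For independent Poisson counts with means $z=(z_x)$, the function $\Phi(z)=\mathbb Ef$ is a polynomial of degree at most $D$. It satisfies $\partial_x\Phi=\mathbb E\nabla_xf$. Hence $G_\beta(\sigma)=\partial^\beta\Phi(pA(\sigma))$, and (3) is Taylor's formula.

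Equation (2) is the standard Poisson isometry [14],
$$\mathbb Ef^2=\sum_\beta \frac{z^\beta}{\beta!}\,(\mathbb E\nabla^\beta f)^2,$$
evaluated at $z=pA(\sigma)$. ∎

### B. Proof of Lemma 2

Leibniz's rule gives
$$\frac{\omega^{(j)}(t)}{\omega(t)}=\Big(\frac M2\Big)^j\Big(\frac1t-\frac1{1-t}\Big)^j+O(M^{j-1}),$$
which is (4).

For $|S|=j$, we have $\hat\Pi(S)=s^j\omega^{(j)}(\pi_+)/(M-1)_j$. Thus $\hat\Pi(S)/\omega\to(-\Delta/s)^j$, and the contribution of level $j$ to $|\Pi|^2_{u/\mu}/\omega^2$ tends to $u^j/j!$.

Since $|\chi_v|\le1/s$, we also have $|\hat\Pi(S)|\le\omega s^{-j}$. The contribution of level $j$ is therefore at most $(u/\Delta^2)^j/j!$. Dominated convergence finishes the proof. ∎

### C. Proof of Theorem 1

Put $\rho=u/\mu$. Take $M$ large, so that $\rho\le1/2$, and assume $D\ge1$. We show that every $f$ of degree at most $D$ satisfies
$$(\mathbb E\chi_1f)^2\le\rho\,\mathbb Ef^2.\tag{7}$$
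This gives $\mathbb E(f-s\chi_1)^2\ge s^2(1-\rho)$. Apply it to $f=(1+\mathbb E[\hat g(1)\mid Y])/2-\pi_+$, and likewise at every other point. Jensen's inequality then yields the theorem.

To prove (7), we expand $\mathbb E[\chi_1G_\emptyset]$ into terms $\mathbb E[wG_\beta]$. Identity (2) controls $G_\beta$ only where $A^\beta=1$, so the final weights $w$ must be supported there.

**Step 1: Two operations.** Each operation has a *site*, which is a set of points. It rewrites
$$\mathbb E[wG_\beta]=\sum_B\frac{p^{|B|}}{|B|!}\,\mathbb E[w_BG_{\beta+B}],\tag{8}$$
where $B$ ranges over sequences of tuples that meet the site.

*Settle$(v)$* has site $\{v\}$. Write $w=w_0+\chi_vw_1$, where $w_0,w_1$ do not depend on $\sigma_v$. Let $\xi$ be $\sigma$ with coordinate $v$ flipped. Averaging over $\sigma_v$ gives
$$\mathbb E[\chi_vw_1G_\beta]=s\,\mathbb E\big[(1-2\sigma_v)w_1\,(G_\beta(\xi)-G_\beta(\sigma))\big].$$
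By (3), identity (8) holds with
$$w_\emptyset=w_0,\qquad w_B=s(1-2\sigma_v)w_1\,\delta^B(\xi,\sigma)\quad(B\ne\emptyset).\tag{9}$$

*Lift$(W,\mathcal E)$* has site $W$ and moves the weight into the event $\mathcal E$. It is reminiscent of resampling a violated constraint [15]. Obtain $\xi$ from $\sigma$ by redrawing the coordinates in $W$, and suppose that $q(\sigma)=\mathbb P_\xi(\xi\notin\mathcal E)<1$. Given the other coordinates, $\sigma_W$ and $\xi_W$ are independent. Therefore
$$\mathbb E[\mathbf 1_{\mathcal E^c}wG_\beta]=\mathbb E\Big[\frac{\mathbf 1_{\mathcal E}(\sigma)}{1-q(\sigma)}\,\mathbf 1_{\mathcal E^c}(\xi)w(\xi)G_\beta(\xi)\Big].$$
By (3), identity (8) holds with
$$w_B(\sigma)=\mathbf 1_{\mathcal E}(\sigma)\Big(\mathbf 1[B=\emptyset]\,w(\sigma)+\frac{\mathbb E_\xi[\mathbf 1_{\mathcal E^c}(\xi)w(\xi)\delta^B(\xi,\sigma)]}{1-q(\sigma)}\Big).\tag{10}$$

**Step 2: The exploration.** Start with $w=\chi_1$ and an empty list. Each operation branches over $B$ and appends its tuples, in order, to the list. Branches with more than $D$ tuples contribute zero and are dropped.

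A point is *seen* if it equals $1$ or occurs in the list. The weight always depends only on seen coordinates. When a tuple $x$ is appended, define:

- its *private points*, which are the previously unseen points that occur exactly once in $x$;
- its *excess* $j(x)$, which is $M-1$ minus the number of distinct previously unseen points in $x$.

Since $x$ meets the site, $j(x)\ge0$. The tuple contains at most $1+j(x)$ previously seen points and at most $1+2j(x)$ non-private slots.

The initial round is Settle$(1)$. After it, each listed tuple $x$ receives one round, in list order. Points are handled in increasing order within each part of the round.

1. Settle each point of $x$ that is not yet settled.
2. If $j(x)\ge1$, apply Lift$(\{v\},\{\sigma_v=1\})$ to each non-private point $v$ of $x$ that is not yet *frozen*, and declare it frozen.
3. Apply Lift$(W,\mathcal E)$, where $W$ is the set of private points of $x$. If $j(x)=0$, then $\mathcal E=\{A_x=1\}$. Otherwise, $\mathcal E$ is the event that $x$ is dominant when its non-private slots are counted as positive.

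In part 2 we have $q=\pi_-<1/2$. In part 3,
$$q\le q_M:=\mathbb P(\mathrm{Bin}(M-1,\pi_-)\ge h)\to0 .$$

The weight vanishes unless all frozen points are positive and all tuples with completed rounds are dominant. Each such condition holds when it is first imposed, and later operations preserve it:

- Settle acts on a coordinate that these conditions do not involve.
- Part 2 only raises a label, and the conditions are increasing in $\sigma$.
- Part 3 acts on points that are unfrozen and absent from all earlier tuples.

A complete branch $H$ has a multiset $\beta(H)$ of tuples, a final weight $w_H$, and a coefficient $\nu(H)=\prod_B p^{|B|}/|B|!$. We have shown that
$$\mathbb E\chi_1f=\sum_H\nu(H)\,\mathbb E\big[w_HA^{\beta(H)}G_{\beta(H)}\big].\tag{11}$$

**Step 3: Branches with the same tuples.** Fix $\eta\in(0,1)$ such that
$$\lambda_0e^u\frac{(1+\eta)^2}{1-\eta}<u.$$
For a tuple $x$ appended by some operation, let $r(x)$ count the earlier operations whose sites meet $x$. Put $\varpi(H)=\prod_x(1-\eta)\eta^{r(x)}$, with the product over the list. We claim that
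$$\sum_{H:\,\beta(H)=\beta}\nu(H)\varpi(H)\le\frac{p^{|\beta|}}{\beta!}.\tag{12}$$

To see this, label the copies in $\beta$ and run the exploration at random. At each operation, select each unused copy that meets the site independently with probability $1-\eta$. Append the selected copies in uniformly random order. A given $H$ with $\beta(H)=\beta$ arises with probability $\beta!\,\varpi(H)/\prod_B|B|!$. These probabilities sum to at most one, which proves (12).

Cauchy–Schwarz in (11), followed by (12) and (2), gives
$$(\mathbb E\chi_1f)^2\le\mathbb Ef^2\cdot\sum_H\frac{\nu(H)}{\varpi(H)}\,\mathbb Ew_H^2.\tag{13}$$
It remains to bound the last sum by $\rho$.

Each point lies in the sites of at most three operations, and the first of these is its Settle. Hence
$$r(x)\le3j(x)\ \text{ at a Settle},\qquad r(x)\le3j(x)+3\ \text{ at a Lift}.\tag{14}$$

**Step 4: The cost of appending tuples.** Fix the values of $\sigma$ and $\xi$ on the settled points, including the current site. Norms in this step are taken over the remaining coordinates, on which $\sigma$ and $\xi$ agree. Let $\psi$ depend only on seen, unsettled coordinates. We claim that appending a tuple $x$ of excess $j$ gives
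$$|\psi\,\delta^{x}|_\rho^2\le(C_1/\rho)^{j}\,|\Pi|_\rho^2\,|\psi|_\rho^2,\qquad C_1=64/\pi_-^4.\tag{15}$$

Let $x$ have $t$ non-private slots, so that $t-1\le2j$. Let $U$ be its set of unsettled non-private points. Then $|U|\le t-1$, and $\psi$ depends on at most $j$ points of $U$. Decompose
$$\delta^x=\sum_{z\in\{0,1\}^U}\mathbf 1[\sigma_U=z]\,\delta_z,$$
where each $\delta_z$ depends only on the $M-t$ private coordinates.

Raising the noise parameter from $\rho$ to $1$ on $U$ can only increase a norm. It increases $|\psi|_\rho^2$ by a factor of at most $\rho^{-j}$. In the new norm, multiplication by $\mathbf 1[\sigma_U=z]$ is a contraction. Thus
$$\big|\psi\,\mathbf 1[\sigma_U=z]\big|_\rho^2\le\rho^{-j}|\psi|_\rho^2 .$$

Next, $|\delta_z|\le1$, and $\delta_z$ vanishes unless the number of negative private slots lies in $[h-t+1,h]$. Every such configuration extends, by $t-1$ more coordinates, to one with $\Pi=1$. Under the $\rho$-correlated law, any prescribed pair of extensions has probability at least $(\pi_-^2/2)^{t-1}$. Therefore
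$$|\delta_z|_\rho^2\le(2/\pi_-^2)^{t-1}|\Pi|_\rho^2.$$
The norm is multiplicative across disjoint sets of coordinates. The triangle inequality over $z$ costs a factor of at most $4^{t-1}$ in the squared norm. This proves (15).

Now set
$$\kappa=\frac{NM}{d}\,|\Pi|_\rho^2\,\frac{(1+\eta)^2}{1-\eta},\qquad C_2=\exp\Big(\frac{u}{2\Delta^2\eta^3}\Big),\qquad C_3=(1+2C_2)^6.$$
We have $(NM/d)s^2\omega^2=\lambda/\mu$. Lemma 2 and the choice of $\eta$ therefore give, for large $M$,
$$s^2(e^\kappa-1)\le\rho,\qquad\text{and hence}\qquad M\kappa\le u/\Delta^2.\tag{16}$$

Give each appended tuple a *deposit* $(1+\eta)C_3^{j(x)}$, which will pay for its round. Define
$$\mathrm{cost}(B)=\frac1{|B|!}\prod_{x\in B}\frac{p\,(1+\eta)C_3^{j(x)}}{(1-\eta)\eta^{r(x)}}.$$

To sum over the tuples containing a site point $v$, choose a slot for $v$ and fill the other slots uniformly, one at a time. The excess counts the fillings that hit a seen point or repeat an earlier filling. Each filling does so with conditional probability at most $2DM/d$. With $\Lambda=C_1C_3/(\rho\eta^3)=O(M)$, we obtain
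$$\sum_{x\ni v}p\,\Lambda^{j(x)}\le\frac{NM}{d}\Big(1+\frac{2DM\Lambda}{d}\Big)^{M-1}\le(1+\eta)\frac{NM}{d},$$
provided that $D\le cd/M^3$ with $c$ small enough.

Combine this with (14) and (15), summing over the last tuple of $B$ first. For each $n\ge0$,
$$\sum_{|B|=n}\mathrm{cost}(B)\,|\psi\delta^B|_\rho^2\le\frac{|\psi|_\rho^2}{n!}\times\begin{cases}\kappa^n&\text{at a Settle},\\(M\kappa/\eta^3)^n&\text{at a Lift}.\end{cases}\tag{17}$$

**Step 5: The cost of a round.** Fix a branch at the start of a round. The operations of that round are then determined, whatever tuples they append. At any stage of the round, let $P$ be the settled set, and put
$$Q(\sigma_P)=\sum_{\text{continuations}}\Big(\prod_B\mathrm{cost}(B)\Big)\,|w(\sigma_P,\cdot)|_\rho^2 .$$
The sum and product cover the part of the round performed so far. Let $Q_0$ be the initial function, and let $Q'$ denote the function after the next operation.

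At Settle$(v)$, equations (9), (16) and (17) give, for either value of $\sigma_v$,
$$\sum_B\mathrm{cost}(B)|w_B|_\rho^2\le|w_0|_\rho^2+s^2(e^\kappa-1)|w_1|_\rho^2\le|w_0|_\rho^2+\rho|w_1|_\rho^2=|w|_\rho^2.$$
Hence $Q'(\sigma_P,\sigma_v)\le Q(\sigma_P)$ pointwise.

At a Lift, the event $\mathcal E$ involves only settled points, and $q\le1/2$. By (16), the sum of (17) over $n$ is at most $C_2^2|\psi|_\rho^2$. Minkowski's inequality in (10) gives
$$\sqrt{Q'(\sigma_P)}\le\sqrt{Q(\sigma_P)}+2C_2\,\mathbb E_\xi\big[\mathbf 1_{\mathcal E^c}(\xi)\sqrt{Q(\xi_P)}\big].\tag{18}$$

Consider the round of a tuple $x$ with private set $W$. We track a pointwise upper bound $F$ on $\sqrt Q$ that does not depend on $\sigma_W$.

- After part 1, take $F=\sqrt{Q_0}$. This does not depend on $\sigma_W$, because $W$ was unsettled when the round began.
- By (18), each Lift in part 2 multiplies $\|F\|_{L^2}$ by at most $1+2C_2$ and keeps $F$ independent of $\sigma_W$. There are at most $3j(x)$ such Lifts.
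- Since $F$ does not depend on $\sigma_W$, part 3 multiplies it by at most $1+2C_2q_M$. This is at most $\sqrt{1+\eta}$ for large $M$.

At the end of the round we therefore have
$$\mathbb EQ\le(1+\eta)C_3^{j(x)}\,\mathbb EQ_0 .$$
The factor on the right is exactly the deposit of $x$. The initial round needs no deposit.

Between rounds, define the *potential* of a branch to be $(\nu/\varpi)\,\mathbb E|w(\sigma_P,\cdot)|_\rho^2$, multiplied by the deposits of all tuples still awaiting their rounds. We have shown that a round does not increase the total potential. The initial potential is $|\chi_1|_\rho^2=\rho$. On a complete branch, every seen point is settled and no deposit remains, so the potential is $(\nu/\varpi)\mathbb Ew_H^2$. The sum in (13) is thus at most $\rho$, which proves (7). ∎

### D. Proof of Theorem 2

Since $\hat\pi-\pi_+=O_P(d^{-1/2})$ and $M=o(\sqrt d)$, with probability tending to one we have $\omega(\hat\pi)\ge0.9\,\omega$ and $\min(\hat\pi,1-\hat\pi)\ge\varepsilon$. Fix such a $\sigma$.

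The true labeling is feasible, so the output has no more positives than $\sigma$. Let $\xi$ be a labeling with no more positives than $\sigma$ and with more than $\varepsilon d$ errors.

Draw a uniform tuple $x$. With probability $\omega(\hat\pi)$, its last $M-1$ slots contain exactly $h$ negatives under $\sigma$. Given such slots, $A_x(\sigma)=\sigma_{x^1}$. As a function of $x^1$, the value $A_x(\xi)$ is either constant or equal to $\xi_{x^1}$. Hence
$$\mathbb P\big(A_x(\sigma)\ne A_x(\xi)\big)\ge\varepsilon\,\omega(\hat\pi).$$

Since $Z$ is increasing, $\mathbb E_xA_x(\sigma)\ge\mathbb E_xA_x(\xi)$. At least half of the displayed probability therefore has $A_x(\sigma)=1$ and $A_x(\xi)=0$. Thus $\xi$ is feasible with probability at most $\exp(-N\varepsilon\omega(\hat\pi)/2)\le e^{-0.9d}$. A union bound over the $2^d$ labelings completes the proof. ∎

### E. Proof of Lemma 3

By Poisson splitting, the batches are independent given $\sigma$. The sum of a function $\psi(x)$ over one batch has mean $(N/K)\mathbb E_x[A_x\psi]$ and variance $(N/K)\mathbb E_x[A_x\psi^2]$, where $x$ is uniform.

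The dominance indicator is affine in each slot label. For $X_l\in\mathcal H$ and uniform $v$, we have $\mathbb EX_l(v)=0$ and $\mathbb E[X_l(v)\sigma_v]=s\langle X_l,\hat\chi\rangle$. Multiplying by $X_l$ in a slot and averaging therefore differentiates in that slot and multiplies by $s\langle X_l,\hat\chi\rangle$. Summing over distinct slots gives
$$Z^{(j+1)}(\hat\pi)\,s^{j+1}\prod_l\langle X_l,\hat\chi\rangle.$$
Since $Z'=M\omega$, the formula for the mean follows.

Replacing $A_x$ by $1$ can only increase the variance of a linear statistic. After this replacement, two products of mean-zero vectors are orthogonal unless they use the same slots. This gives (5) with
$$\vartheta_j=\frac{K(M)_{j+1}}{NM^2s^{2j+2}\,\omega^{(j)}(\pi_+)^2}.$$
The stated asymptotic form follows from (4). ∎

### F. Proof of Theorem 3

**Step 1: Parameters.** Induction in (6) gives $V_t/\mu\to1/u_t$ for $1\le t\le t_0$.

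Starting from zero, the iteration $u\mapsto\lambda e^u$ increases to $T(\lambda)$ if $\lambda<1/e$, and to infinity if $\lambda>1/e$. Any fixed iterate is approximated by taking $J$ large and $\lambda'$ close to $\lambda$.

In case 1, choose constants with $u_{t_0}>u$, and put $L=t_0$. Then $m=O(1)$.

In case 2, choose constants with $u_{t_0}>8/\lambda'$. Put $b=4/(\lambda'\mu)$ and $y_t=bV_t$. For large $M$ we have $y_{t_0}\le1/2$, and for $t\ge t_0$,
$$y_{t+1}=b+y_t^2/2\le\max(2b,y_t^2).$$
Hence $y_{t_0+i}\le\max(2b,2^{-2^i})$. At $i=\lceil\log_2\log_2M\rceil$, this gives $V_{t_0+i}=O(1)$. Put $L=t_0+i+1$. Then $V_L=1+O(1/M)$ and $m=O(\log M)$.

In both cases take $K=Cm$, where the integer constant $C$ satisfies $(1-1/C)\lambda>\lambda'$. We will prove that
$$\mathbb E\langle X,\chi\rangle=1+O(d^{-1/5}),\qquad \mathbb E\|X\|^2\le V_L+O(d^{-1/5}).\tag{19}$$
These estimates imply
$$\mathbb ER(\hat g)=s^2\,\mathbb E\|X/V_L-\chi\|^2\le s^2(1-1/V_L)+O(d^{-1/5}).$$
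Since $d^{-1/5}=o(1/M)$, both risk bounds follow.

**Step 2: Expansion into pairings.** Fix $\sigma$ with $|\hat\pi-\pi_+|\le d^{-1/4}$. By (4), the logarithmic derivative of $\omega^{(j)}$ is $O(M)$ near $\pi_+$. The mean coefficients in Lemma 3 are therefore $1+O(Md^{-1/4})$, and so is $\|\hat\chi\|^2$. The nodes of a tree use independent batches, so
$$\mathbb E[X\mid\sigma]=(1+O(\zeta))\hat\chi,\qquad\zeta=mMd^{-1/4}.$$

The vector $X$ is affine in each batch's family of tensors. Center these families and expand. Then $\mathbb E[\|X\|^2\mid\sigma]$ is a sum, over sets of colors, of quadratic forms given by tensor products of their covariances. It can only increase when each covariance is replaced by (5). Make this replacement, and expand over two independent random colored trees $\tau,\tau'$.

A node with $j$ children has $j+1$ *legs*, one for each argument of its tensor. Legs are joined by *links*. The links are the edges of the two trees and one *root link*, which joins the output legs of the two roots.

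Each term of the expansion is a *pairing*. It matches $k\ge0$ nodes of $\tau$ with $k$ nodes of $\tau'$ that have the same numbers of children. For each matched pair it also specifies a bijection between their legs. Matched pairs contribute terms of (5), and unmatched nodes contribute their means.

The links and leg bijections form closed loops and open paths. A loop contributes $\dim\mathcal H=d-1$, and a path contributes $\|\hat\chi\|^2$. All matched pairs have equal colors with probability $1/(K)_k\le(K-m)^{-k}$. By the choice of $K$, a pairing with $\ell$ loops contributes at most
$$(1+O(\zeta))\;d^{\,\ell-k}\prod_{\text{matched pairs}}\frac{\mu^{1-j}}{\lambda'}.\tag{20}$$

**Step 3: Regular pairings.** Call a pairing *regular* if it is empty, or if it is an isomorphism between subtrees containing the roots. In the second case, the leg bijections must send output legs to output legs and respect the edges of the subtrees. Regular pairings have $\ell=k$.

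A nonempty regular pairing matches two roots with the same number $j$ of children. It chooses one of $j!$ bijections between those children. It then chooses a regular pairing, possibly empty, for each resulting pair of subtrees. Averaging over the trees gives exactly recursion (6). Regular pairings thus contribute at most $(1+O(\zeta))V_L$.

**Step 4: Other pairings.** Call an edge *good* if it forms a loop of two links with an edge of the other tree. Suppose that the good edges divide the $k\ge1$ matched nodes of $\tau$ into $r$ connected pieces. There are then $k-r$ loops formed by good edges. Each tree has at most $r-1$ further edges with both ends matched.

Any other loop that avoids the root link alternates between the trees, and it uses at least two of these further edges in $\tau$. At most one loop uses the root link. Hence
$$\ell-k\le-r+\frac{r-1}{2}+1=\frac{1-r}{2}.$$
If $r=1$ and $\ell=k$, the root link forms a loop by itself, and the pairing is regular. So a non-regular pairing with $r=1$ has $\ell-k\le-1$.

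The matched nodes of $\tau$ have at least $k-r$ children in total. The exponent of $\mu$ in (20) is therefore at most $r$.

For given trees, a pairing with $r$ pieces is determined by:

- the matched nodes and good edges of $\tau$, with at most $4^m$ choices;
- the partner of one node in each piece, with at most $m^r$ choices;
- the leg bijections, with at most $((J+1)!)^m$ choices.

The other partners are found by following good edges. Since $m=O(\log M)$ and $M=d^{o(1)}$, the non-regular pairings contribute at most
$$e^{O(m)}\Big(\frac{m\mu}{d}+\sum_{r\ge2}(m\mu)^r d^{(1-r)/2}\Big)=d^{-1/2+o(1)}.$$
Also $\zeta V_L\le d^{-1/4+o(1)}$, because $V_L=O(M)$.

Finally, $|\hat\pi-\pi_+|>d^{-1/4}$ has probability at most $2e^{-2\sqrt d}$. On that event, the mean coefficients are at most $e^{O(M)}$ in absolute value, and $\|\hat\chi\|=O(1)$. The same expansion gives $\mathbb E[\|X\|^2\mid\sigma]\le e^{O(Mm)}$, so this event contributes negligibly. This proves (19).

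**Step 5: Degree and running time.** Each term of $X$ involves at most $m$ distinct observed tuples. After averaging over their colors, $X$ is a polynomial of degree at most $m$ in $Y$.

For $S\subseteq[K]$, let $X_{t,S}$ be the sum of the values of all level-$t$ trees colored bijectively by $S$, weighted by the probabilities of their shapes. Then
$$X_{t+1,S}=\sum_j\alpha_{t,j}\sum_{c\in S}\ \sum_{S_1\sqcup\dots\sqcup S_j=S\setminus\{c\}}\Gamma_j^c(\,\cdot\,,X_{t,S_1},\dots,X_{t,S_j}),\qquad X=\sum_S\frac{X_{L,S}}{(K)_{|S|}}.$$
This recursion uses $e^{O(K)}=M^{O(1)}$ contractions. Each takes $O(M^{J+1})$ operations per observed tuple, plus $O(d)$ operations for centering. ∎
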